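# Spectra and Matrix-Based Rényi's Entropy of All Sliding Windows in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Evaluating the matrix-based Rényi's entropy (MBRE) along a data stream requires spectral information about one dense $n\times n$ kernel matrix per window. We show that, given the kernel values, all eigenvalues of $n$ consecutive windows can be computed for essentially the price of one eigendecomposition. For every positive semidefinite kernel and every fixed $\eta>0$, our randomized algorithm uses $n^{\omega-1+\eta}\,\mathrm{polylog}(1/\epsilon)$ amortized bit operations per sample, where $\omega<2.372$ is the matrix multiplication exponent and $\epsilon$ is the additive error. The output gives the MBRE of all orders $\alpha$ bounded away from zero, with no dependence on condition numbers. This bound uses batches of $n$ samples. With batches of $b\le n$ samples, the amortized cost of a batch is essentially that of multiplying an $n\times n$ matrix by an $n\times b$ matrix. The main tool is an algorithm that diagonalizes a Hermitian diagonal-plus-rank-$k$ matrix, with eigenvectors in implicit form, in $n^{1+\eta}k^{\omega-1}\,\mathrm{polylog}(1/\epsilon)$ bit operations. At inverse-polynomial accuracy and for every finite $\alpha\ne2$, the exponent is optimal for $b\le n^{0.32}$ under the online matrix-vector conjecture, and for $b=n$ unless triangle detection beats matrix multiplication. The speedups are asymptotic and rely on fast matrix multiplication.**

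***Index Terms*—Dynamic algorithms, fast matrix multiplication, low-rank modification, matrix-based Rényi's entropy (MBRE), sliding windows.**

## I. Introduction

The MBRE [2] measures the information in a sample through the eigenvalues of its kernel matrix. On sequential data it is evaluated on a sliding window, and its changes are used to detect faults. Dong, Gong, Chen, and Li [1] identified the computational obstacle: every window is a new dense eigenvalue problem. They asked how much of this work can be saved by exploiting the overlap of the windows.

Their approach combines randomized entropy estimation [3] with dynamic trace estimation [4]. Dynamic trace estimation has been sharpened in [5] and extended to matrix powers and spectral densities in [6]. These methods avoid computing the spectrum, and their cost is polynomial in $1/\epsilon$. For noninteger orders, the guarantee in [1] also depends on the condition number.

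A second approach updates the spectrum itself. Rank-one modification [7], accelerated by Gu and Eisenstat [8], costs about $n^2$ operations per sample. Rank-one updates were recently applied to the Vendi score in [9]. Rank-$k$ modification goes back to Arbenz and Golub [10], and structured divide-and-conquer solvers have cost of order $nk^2$ up to logarithms [11].

In exact algebra, Frobenius forms can be updated under rank-one changes [12]. Van den Brand, Karczmarz, and Patel [13] handle rank $k$ through a routine that takes about $nk^{\omega-1}$ field operations. These algebraic bounds do not carry over to bit complexity, since a characteristic polynomial of degree $n$ can already occupy $n^2$ bits.

We obtain the exponent $\omega-1$ numerically, with polylogarithmic precision. We cut the spectrum into about $n/k$ slices and reduce each slice to a dense problem of size about $k$. All the reductions use one shared table of matrix moments.

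Several ingredients are borrowed. Rational filters for spectral slices are standard [14], as is the numerically low rank of an update to a matrix function [15]. The moment table is a matrix-valued form of the multipole idea [16], [8]. The update schedule is the binary scheme of [17], and lookahead was combined with fast multiplication in [18]. Our contributions are as follows.

1) We diagonalize a Hermitian diagonal-plus-rank-$k$ matrix in $\tilde O(nk^{\omega-1})$ bit operations, with small backward error and no assumption on eigenvalue gaps. The same bound follows for Hermitian matrices of bandwidth $k$.
2) We compute the spectrum and MBRE of every window in $\tilde O(n^{\omega-1})$ amortized bit operations per sample when batches have size $n$, and we give a tradeoff for smaller batches.
3) We prove conditional lower bounds that match this tradeoff for $b\le n^{0.32}$ and for $b=n$. They hold at inverse-polynomial accuracy, even for one entropy of finite order $\alpha\ne2$ and the Gaussian kernel in unrestricted dimension.

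## II. Preliminaries

*Definition 1 [2]:* Let $\kappa$ be a real positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)>0$. For $n$ samples, put
$$K_{ij}=\frac{\kappa(\mathbf x_i,\mathbf x_j)}{\sqrt{\kappa(\mathbf x_i,\mathbf x_i)\kappa(\mathbf x_j,\mathbf x_j)}},\qquad A=K/n.$$
The MBRE of order $\alpha$ is
$$S_\alpha(A)=\frac1{1-\alpha}\log\sum_{i=1}^n\lambda_i(A)^\alpha ,$$
with $\alpha=1$ and $\alpha=\infty$ defined by limits.

The definition in [2] also asks that $\kappa$ be infinitely divisible. Our algorithms do not need this property, and our hard instances have it.

*Problem 1 (Sequential Spectrum Computation):* Let $A_t$ be the normalized kernel matrix of $\mathbf x_{t+1},\ldots,\mathbf x_{t+n}$. After the first $n$ samples, the stream arrives in batches of $b$ samples, where $b$ is called the *latency*. Before reading the next batch, output all eigenvalues of every newly completed window. For each window, the additive error must be at most $\epsilon$ with probability at least $1-\delta$.

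We make no assumption on the distribution of the data. Each sample is supplied with its normalized kernel values against the preceding $n-1$ samples, to polylogarithmically many bits. The cost of evaluating $\kappa$ is counted separately.

Let $\omega(\sigma)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^\sigma\rceil$ matrix, and let $\omega=\omega(1)$. Splitting columns gives
$$\omega\le\omega(\sigma)+1-\sigma. \tag{1}$$
It is known that $\omega<2.372$ and that $\omega(\sigma)=2$ for $\sigma\le0.32$ [19]. A recent preprint gives $\omega\le9/4$ [20].

Norms are spectral norms, and running times count bit operations. Given a tolerance $\theta$, put $L=\log(n/\theta)$. A real or complex dyadic number is *short* if it has $\mathrm{poly}(L)$ bits. The notation $\tilde O$ hides a factor $n^\eta\mathrm{poly}(L)$, for any fixed $\eta>0$. Matrices with short entries can be multiplied exactly with the exponents above. We use one further published result.

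*Lemma 1 [21], [22]:* Let $H$ be an $m\times m$ Hermitian matrix with $\|H\|\le1$, and let $0<\theta<1/2$. A randomized algorithm using $O(m^{\omega+\eta}\mathrm{polylog}(m/\theta))$ bit operations returns a matrix $V$ and a real diagonal matrix $\Theta$ such that, with probability at least $1-\theta$,
$$\|V^*V-I\|\le\theta,\qquad\|H-V\Theta V^*\|\le\theta .$$

The success probability in this form is obtained by checking the two residuals and repeating. The polar factor of $V$ is an exactly unitary matrix $V^\circ$ with $\|V-V^\circ\|\le\theta$ and $\|H-V^\circ\Theta V^{\circ*}\|=O(\theta)$.

By scaling, Lemma 1 also computes $G^{\pm1/2}$ and $G^{-1}$ to any accuracy $2^{-\mathrm{poly}(L)}$, provided that $G\succ0$ and $\|G\|,\|G^{-1}\|\le2^{\mathrm{poly}(L)}$. A general inverse with the same norm bounds is obtained from $F^{-1}=(F^*F)^{-1}F^*$.

## III. Computing the Spectra of All Windows

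### A. Rank-$k$ Modification

Consider $M=D+UBU^*$, where $D$ is real diagonal and $U$ has $k$ columns. For an interval $J$, let $\Pi_J=\mathbf 1_J(D)$ be the projector onto the coordinates $i$ with $d_i\in J$.

Take a slice of the real line that contains $k$ diagonal entries. The eigenvectors of $M$ with eigenvalues in this slice lie almost in the span of $k$ coordinate vectors and polylogarithmically many blocks $\Pi_JD^rU$. Writing down these blocks for every slice would cost $n^2$. Algorithm 1 uses only their Gram matrices.

---
**Algorithm 1** Diagonalization of $D+UBU^*$ (parameters in Appendix A)

1. Sort, shift, and slightly separate the diagonal of $D$. Cut the real line into $g=\lceil n/k\rceil$ randomly offset slices, each containing at most $k$ diagonal entries.
2. For slice $j$, form cells $J$ that are graded geometrically toward its endpoints. Define implicitly $X_j=[E_j,(\Pi_JD^rU)_{J,\,0\le r\le p}]$, where $E_j$ holds the coordinate vectors of the slice.
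3. Compute the moments $U^*\Pi_JD^rU$, $r\le2p$, for all cells by prefix sums.
4. For each $j$, use a rational filter to find $C_j$ with $X_jC_jX_j^*\approx MP_j$, where $P_j$ is the spectral projector of $M$ on the slice.
5. Put $G_j=X_j^*X_j+\nu^2I$ and diagonalize $G_j^{1/2}C_jG_j^{1/2}$. Keep the eigenpairs $(\Theta_j,V_j)$ with eigenvalue above $1$, and put $Z_j=G_j^{-1/2}V_j$.
6. **Return** $\Lambda=\bigoplus_j\Theta_j$ and the implicit matrix $Q=[X_1Z_1,\ldots,X_gZ_g]$, undoing the shift and the sorting.
---

*Theorem 1:* Let $1\le k\le n$ and $0<\theta<1/2$. Let $M=D+UBU^*$, where $D$ is real diagonal, $U\in\mathbb C^{n\times k}$, and $B$ is Hermitian. Assume that all three have short entries and norm at most $1$. Algorithm 1 takes $\tilde O(nk^{\omega-1})$ bit operations. With probability at least $1-\theta$, there is a unitary matrix $Q^\circ$ such that
$$\|Q-Q^\circ\|\le\theta,\qquad\|M-Q^\circ\Lambda Q^{\circ*}\|\le\theta .$$
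For any $n\times c$ matrix $Y$ with short entries, $QY$ and $Q^*Y$ can be computed exactly in

1) $\tilde O(nck^{\omega-2})$ bit operations if $c\ge k$;
2) $\tilde O(n^{\omega(\sigma)})$ bit operations if $c\le\lceil n^\sigma\rceil$, for fixed $\sigma\in[0,1]$.

*Remark 1:* Norms bounded by $\mathrm{poly}(n)$ are handled by scaling. The running time matches the cost of forming $U^*U$ from $k\times k$ block products. Taking $c=n$ shows that an explicit eigendecomposition can be updated under a rank-$k$ change in $\tilde O(n^2k^{\omega-2})$ bit operations.

*Corollary 1:* A Hermitian $n\times n$ matrix with bandwidth $k\ge1$, short entries, and norm at most $1$ can be diagonalized in $\tilde O(nk^{\omega-1})$ bit operations. The eigenvectors are implicit, and the error and probability guarantees are those of Theorem 1.

### B. Sliding Windows

Store sample $s$ in position $s\bmod n$, which only permutes each $A_t$. One step then replaces one row and one column and leaves the diagonal unchanged:
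$$A_s-A_{s-1}=U_sB_0U_s^*,\qquad U_s=[e_s,w_s],\qquad B_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{2}$$
Here $e_s$ is the coordinate vector of the replaced position and $w_s$ is the change of its column. In particular, $\|U_s\|=O(1)$.

Let $n_0$ be the power of two in $(n/4,n/2]$. We divide time into epochs of $n_0$ windows and number each epoch $0,\ldots,n_0-1$. A batch that crosses an epoch boundary is split.

For $t\ge1$, let $k(t)$ be the largest power of two dividing $t$, and put $t^-=t-k(t)$. Set $k(0)=n_0$. Window $t$ is diagonalized relative to window $t^-$. The matrix $U_s^{(t)}$ below represents $U_s$ in the eigenbasis of window $t$.

---
**Algorithm 2** Spectra of all windows in one epoch

For each arriving batch $\mathcal B$ of times, and for $t=0,1,\ldots,\max\mathcal B$:

1. If $t\in\mathcal B$ and $t=0$, compute $(\Lambda_0,Q_0)$ from $A_0$ by Lemma 1.
2. If $t\in\mathcal B$ and $t\ge1$, compute $(\Lambda_t,Q_t)$ by applying Algorithm 1, with rank $2k(t)$, to
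$$\Lambda_{t^-}+\sum_{t^-<s\le t}U_s^{(t^-)}B_0\,U_s^{(t^-)*}.$$
3. If $t\in\mathcal B$, **output** $\Lambda_t$.
4. For all $s\in\mathcal B$ with $t<s<t+k(t)$, compute $U_s^{(t)}=Q_t^*U_s^{(t^-)}$ in one block product. For $t=0$, use $U_s^{(0)}=Q_0^*U_s$.

Round each $\Lambda_t$ and $U_s^{(t)}$ to $O(L)$ bits.

---

*Theorem 2:* Fix $\sigma\in[0,1]$ and let $b=\lceil n^\sigma\rceil$. On any stream of $N\ge n$ samples, Algorithm 2 solves Problem 1 with latency $b$ in
$$\tilde O\big(N\,n^{\omega(\sigma)-\sigma}\big)$$
bit operations, where $L=O(\log(n/\epsilon\delta))$. In particular, the amortized cost per sample is $\tilde O(n^{\omega-1})$ for $b=n$, and $\tilde O(n^2/b)$ for $\sigma\le0.32$.

*Remark 2:* For $b=n$ the cost per window is $O(n^{1.372})$ times polylogarithmic factors. With [20] it is $\tilde O(n^{1.25})$. Both are polynomially smaller than the cost of one dense matrix-vector product with the window. The algorithm also holds an approximate eigenbasis of each window, as a product of $O(\log n)$ factors.

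### C. Entropy of Every Order

*Corollary 2:* Fix $\alpha_0\in(0,1/2]$. Within the bound of Theorem 2, one obtains for each window a probability vector with the following property. With probability at least $1-\delta$, its Rényi entropy is within $\epsilon$ of $S_\alpha(A_t)$ simultaneously for all $\alpha\in[\alpha_0,\infty]$. Evaluating one short order, or $\alpha=\infty$, takes $\tilde O(n)$ further operations.

*Remark 3:* The guarantee in [1] is stated as a relative error. For any $i\ne j$, eigenvalue interlacing gives
$$S_\alpha(A)\ge-\log\lambda_1(A)\ge\lambda_2(A)\ge(1-|K_{ij}|)/n.$$
Relative error therefore costs only further polylogarithmic factors, provided that each window has an entry with $1-|K_{ij}|\ge2^{-\mathrm{polylog}(n)}$. The joint entropy of [2] is covered as well, because a product of kernels is a kernel.

## IV. Lower Bounds

We show that a single high-precision entropy value per window already encodes matrix multiplication problems.

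*Problem 2 (Batched Bilinear Queries):* A matrix $\mathcal M\in\{0,1\}^{\ell\times\ell}$ is given. Pairs $u,v\in\{0,1\}^\ell$ arrive in batches of $b$. Output every value $u^\top\mathcal Mv$ before the next batch arrives.

The online matrix-vector (OMv) conjecture has the following consequence [23]. For every $c>0$, no algorithm with error probability at most $1/3$ answers $\ell$ pairs, arriving one at a time, in total time $O(\ell^{3-c})$.

*Theorem 3:* Fix a finite $\alpha>0$ with $\alpha\ne2$, and let $b=\lceil n^\sigma\rceil$ with $\sigma\in[0,1]$. Suppose that an algorithm with latency $b$ outputs $S_\alpha(A_t)$ for every window, with additive or relative error $n^{-30}$ and failure probability $n^{-3}$ per window. Suppose that it uses at most $N\,T(n)$ operations on every stream of $N\ge n$ samples whose supplied kernel values come from a Gaussian kernel in unrestricted dimension. Then the following hold.

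1) For $\ell=n/4$ and $\ell\le q\le n^2$, any $q$ pairs of Problem 2 can be answered in $O(q\,T(n))+\tilde O(qn)$ operations, with probability $1-O(1/n)$.
2) If $\sigma<1$ and the OMv conjecture holds, then $T(n)$ is not $O(n^{2-\sigma-c})$ for any $c>0$.
3) Triangles in graphs with $n/4$ vertices can be detected in $O(nT(n))+\tilde O(n^2)$ operations.

*Remark 4:* Part 2) matches Theorem 2 for $\sigma\le0.32$. Part 3) matches it for $\sigma=1$ if triangle detection requires time $n^{\omega-o(1)}$. For intermediate $\sigma$ we claim only the reduction in part 1). The order $\alpha=2$ is a true exception, because $\sum_{i,j}K_{ij}^2$ can be updated in $O(n)$ arithmetic operations per sample.

## V. Comparison With Existing Methods

Table I lists amortized costs per sample when every window is required. Factors hidden by $\tilde O$ are omitted.

**TABLE I**

| Method | Output | Latency | Cost |
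|---|---|---|---|
| Dense solver [21], [22] | spectrum | $1$ | $n^\omega$ |
| Stochastic estimator [1] | one entropy | $1$ | at least $n^2$, polynomial in $1/\epsilon$ |
| Rank-one updates [8] | spectrum | $1$ | $n^2$ |
| Rank-one updates with restarts | spectrum | $n^\sigma$ | $n^{\omega(\sigma)-\sigma}+n^{(\omega+1)/2}$ |
| **Theorem 2** | spectrum | $n^\sigma$ | $n^{\omega(\sigma)-\sigma}$ |
| **Theorem 2** | spectrum | $n$ | $n^{\omega-1}$ |

The fourth row is the best routine combination of earlier tools that we know. It keeps the rank-one factors of [8] implicit and restarts every $n^{(\omega-1)/2}$ steps. For small latency it already attains our exponent. Theorem 1 removes its second term, which lowers the exponent at $b=n$ from $1.686$ to $1.372$.

We report no experiments. With classical multiplication our bound is $\tilde O(n^2)$ per sample, and for coarse accuracy stochastic estimators may be cheaper.

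## VI. Conclusion

The complete spectra of $n$ consecutive windows can be computed in matrix multiplication time, for any positive semidefinite kernel and with polylogarithmic dependence on the accuracy. The result rests on a rank-$k$ eigendecomposition update whose amortized cost per unit of rank is $\tilde O(nk^{\omega-2})$. Worst-case bounds per batch, and tight lower bounds for intermediate latency, remain open.

## Appendix

### A. Proof of Theorem 1

*Lemma 2:* Let $D$ be sorted, let $p=\mathrm{poly}(L)$, and let $\mathcal J$ be a list of $(n/k)\,\mathrm{poly}(L)$ intervals. Let $Y\in\mathbb C^{n\times c}$ and $W_{J,r}\in\mathbb C^{k\times c}$ have short entries. Then all the matrices $U^*\Pi_JD^rY$, for $J\in\mathcal J$ and $r\le p$, and the sum $\sum_{J,r}\Pi_JD^rUW_{J,r}$ can be computed exactly. The work consists of $(n/k)\,\mathrm{poly}(L)$ independent products of shape $k\times k\times c$ and $\tilde O(nc+nk)$ further operations.

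*Proof:* Cut the index set after every $k$th index and at both ends of every $J$. This gives $(n/k)\,\mathrm{poly}(L)$ groups $\Gamma$ of at most $k$ indices. Each $J$ corresponds to a run of consecutive groups.

For the first task, compute all products $U_\Gamma^*(D_\Gamma^rY_\Gamma)$ and their prefix sums over $\Gamma$. Each required matrix is a difference of two prefix sums.

For the second task, row block $\Gamma$ of the sum equals
$$\sum_rD_\Gamma^rU_\Gamma\Big(\sum_{J\supseteq\Gamma}W_{J,r}\Big).$$
The inner sums are found in one sweep, adding $W_{J,r}$ where $J$ begins and subtracting it where $J$ ends. All numbers remain short, so no rounding is needed. ∎

*Lemma 3:* Let $1\le\tau_-<\tau_+\le8$ and $0<\gamma,\mu<1/2$. Put $\varphi(y)=y\,\mathbf 1_{(\tau_-,\tau_+)}(y)$. There are $O(\log^2(1/\gamma\mu))$ explicit pairs $(c_l,z_l)$ such that
$$\Big|\varphi(y)-\sum_l\frac{c_l}{y-z_l}\Big|\le\mu$$
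for all $y\in[1,8]$ at distance at least $\gamma$ from $\tau_\pm$. They satisfy $\operatorname{Re}z_l\in\{\tau_-,\tau_+\}$, and $|c_l|$, $|z_l|$, and $1/|\operatorname{Im}z_l|$ are at most $(\gamma\mu)^{-O(1)}$.

*Proof:* For real $y\ne0$ and $0<s\le1$,
$$\frac s\pi\sum_{l\in\mathbb Z}\Big(\frac{e^{ls}}{y-ie^{ls}}+\frac{e^{ls}}{y+ie^{ls}}\Big)=\operatorname{sign}(y)\,\frac s\pi\sum_{l\in\mathbb Z}\operatorname{sech}(ls-\log|y|).$$
The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the right side is $\operatorname{sign}(y)+O(e^{-\pi^2/s})$.

For $\gamma\le|y|\le7$, the terms with $|ls|>a$ contribute $O(e^{-a}/\gamma)$. Take $a$ and $1/s$ to be large multiples of $\log(1/\gamma\mu)$, and drop those terms.

Apply this approximation to $\frac12(\operatorname{sign}(y-\tau_-)-\operatorname{sign}(y-\tau_+))$. It approximates the indicator within $\mu/8$ by $\sum_lc_l'/(y-z_l)$, where $\sum_lc'_l=0$. Now multiply by $y$ and use $y/(y-z)=1+z/(y-z)$. The claim follows with $c_l=c'_lz_l$. ∎

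*Proof of Theorem 1:*

**Step 1 (slices).** Let $h$ be the power of two in $(\theta/8n,\theta/4n]$. Sort the diagonal and replace $d_i$ by $d_i+4+ih$. Apart from a permutation and a shift by $4I$, this changes $M$ by at most $\theta/4$. From now on, consecutive $d_i$ differ by at least $h$, and $D$ and $M$ have spectra in $[2,7]$.

Let $\gamma$ be the largest power of two not exceeding $\theta h/8n^2$. Draw $\xi$ uniformly from the multiples of $\gamma$ in $[h/4,3h/4]$. Put
$$\tau_0=1,\qquad\tau_j=d_{jk}+\xi\quad(0<j<g),\qquad\tau_g=8.$$
Every cut is more than $\gamma$ away from every $d_i$.

For a given cut and a given eigenvalue of $M$, at most two values of $\xi$ bring them closer than $\gamma$. Hence, except with probability $4n^2\gamma/h\le\theta/2$, every cut is at least $\gamma$ away from the spectrum of $M$. We assume this event.

Let $\mu$ be a sufficiently small constant times $\theta/n$. Then $\log(1/\gamma\mu)=O(L)$.

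**Step 2 (a low-rank formula for one slice).** Fix a slice $(\tau_-,\tau_+)=(\tau_{j-1},\tau_j)$ and drop the index $j$. Then $\varphi(M)=MP$ and $\varphi(D)=ED_EE^*$, where $D_E=E^*DE$.

Put $R_l=(D-z_l)^{-1}$. The resolvent identity gives
$$(I+BU^*R_lU)^{-1}=I-BU^*(M-z_l)^{-1}U,$$
so this inverse has norm at most $1+1/|\operatorname{Im}z_l|$. The Woodbury formula and Lemma 3, applied to both $M$ and $D$, give
$$\Big\|MP-ED_EE^*+\sum_lc_l\,R_lU(I+BU^*R_lU)^{-1}BU^*R_l\Big\|\le2\mu. \tag{3}$$

Cut $[1,8]$ at the points $\tau_\pm\pm2^i\gamma$, $i\ge0$. Discard the cells that lie within distance $\gamma$ of $\tau_-$ or $\tau_+$, as they contain no $d_i$. There remain $O(L)$ disjoint cells $J$, which cover the spectrum of $D$. Each has length at most its distance from $\{\tau_-,\tau_+\}$.

The midpoint $y_J$ of a cell therefore satisfies $|y_J-z_l|\ge\max(\gamma,3|J|/2)$. The Taylor polynomial of $1/(y-z_l)$ at $y_J$, of degree $p$, has error at most $3^{-p}/\gamma$ on $J$. Let $f_l$ be the resulting piecewise polynomial.

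Every factor in the sum in (3), including the inverse, has norm $2^{O(L)}$. Thus, for a suitable $p=O(L)$, replacing each $R_l$ by $f_l(D)$ changes that sum by at most $\mu$. The perturbed inverses still have norm $2^{O(L)}$.

The matrix $X=[E,(\Pi_JD^rU)_{J,\,r\le p}]$ has $m=O(kL^2)$ columns. Let $W_l$ be the $m\times k$ matrix whose block $(J,r)$ is $I_k$ times the coefficient of $y^r$ in $f_l$ on $J$, and whose block for $E$ is zero. Then
$$f_l(D)U=XW_l,\qquad U^*f_l(D)=W_l^\top X^*.$$
Consequently $\|MP-XC'X^*\|\le3\mu$, where
$$C'=(D_E\oplus0)-\sum_lc_l\,W_l\,(I+BU^*f_l(D)U)^{-1}B\,W_l^\top .$$

The matrix $U^*f_l(D)U$ is a linear combination of the moments $U^*\Pi_JD^rU$. The norms of $X$ and $W_l$ are at most $2^{\mathrm{poly}(L)}$. Given the moments, we can therefore compute $C'$ within $\mu/\|X\|^2$, using short numbers and $\tilde O(k^\omega)$ operations. Taking the Hermitian part gives a matrix $C$ with
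$$\|MP-XCX^*\|\le4\mu. \tag{4}$$

The Gram matrix $X^*X$ is available exactly. Its blocks involving $E$ consist of an identity matrix and rows of $\Pi_JD^rU$. Its other blocks are zero or equal to moments $U^*\Pi_JD^{r+r'}U$.

**Step 3 (eigenvectors of one slice).** Choose a short $\nu>0$ with $(2\nu\|X\|+\nu^2)\|C\|\le\mu$. Put
$$\tilde X=\begin{pmatrix}X\\\nu I\end{pmatrix},\qquad G=\tilde X^*\tilde X,\qquad Y=\tilde XG^{-1/2},\qquad H=G^{1/2}CG^{1/2}.$$
Then $Y^*Y=I$ and $YHY^*=\tilde XC\tilde X^*$. By (4), the latter is within $5\mu$ of $\Phi=MP\oplus0$.

Since $G\succeq\nu^2I$, Lemma 1 lets us compute and diagonalize $H$ in $\tilde O(k^\omega)$ operations. We obtain $\Theta$ and an approximation, to any accuracy $2^{-\mathrm{poly}(L)}$, of a unitary $V^\circ$ with $\|H-V^\circ\Theta V^{\circ*}\|\le\mu$. Hence $\Phi'=YV^\circ\Theta V^{\circ*}Y^*$ satisfies $\|\Phi'-\Phi\|\le6\mu$.

Every nonzero eigenvalue of $\Phi$ is at least $2$. By Weyl's inequality, exactly $\operatorname{rank}P$ entries of $\Theta$ exceed $1$, and the others have modulus at most $6\mu$. Let $\Theta_j$ and $V_j^\circ$ be the retained parts, and put $Y_j=YV_j^\circ$. Then
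$$\|\Phi-Y_j\Theta_jY_j^*\|\le12\mu.$$

Let $\tilde P=P\oplus0$. From $(I-\tilde P)\Phi=0$ and $\Phi'Y_j=Y_j\Theta_j$ we get
$$\|(I-\tilde P)Y_j\|=\|(I-\tilde P)(\Phi'-\Phi)Y_j\Theta_j^{-1}\|\le6\mu .$$
The singular values of $\tilde PY_j$ thus lie in $[1-6\mu,1]$. Its polar factor is an isometry onto the range of $\tilde P$ and is within $12\mu$ of $Y_j$. The lower block of this factor is zero. Call its upper block $Q_j^\circ$.

The upper block of $Y_j$ is $XG^{-1/2}V_j^\circ$. We compute $Z_j$ within $\mu/\|X\|$ of $G^{-1/2}V_j^\circ$. It follows that
$$\|X_jZ_j-Q_j^\circ\|\le13\mu,\qquad\|MP_j-Q_j^\circ\Theta_jQ_j^{\circ*}\|=O(\mu). \tag{5}$$

**Step 4 (assembly).** The projectors $P_j$ are mutually orthogonal and sum to $I$. Therefore $Q^\circ=[Q_1^\circ,\ldots,Q_g^\circ]$ is exactly unitary. Summing (5) over $j$ gives errors $O(g\mu)$. Together with the perturbation in Step 1, this proves both inequalities.

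We run all the dense solvers with total failure probability at most $\theta/2$. If a failure produces the wrong number of columns or oversized numbers, the algorithm returns $(D,I)$.

Lemma 2 with $Y=U$ supplies all moments in $\tilde O((n/k)k^\omega)$ operations. The $g$ slices cost the same in total.

To apply $Q^*$, we compute all $X_j^*Y$ by Lemma 2 and multiply by the $Z_j^*$. To apply $Q$, we multiply by the $Z_j$ and then use the second task of Lemma 2. Either way there are two stages, each with $(n/k)\,\mathrm{poly}(L)$ independent products of shape $k\times k\times c$.

For $c\ge k$, each such product splits into $\lceil c/k\rceil$ square products, which gives bound 1). For any $c$, a collection of $\lfloor n/k\rfloor$ independent products is one product of a block diagonal $n\times n$ matrix with an $n\times c$ matrix. This gives bound 2). ∎

### B. Proof of Corollary 1

*Proof:* We use Cuppen's splitting [24]. Blocks of size at most $4k$ are handled by Lemma 1. A larger block of size $m$ is halved and written as $(M_1\oplus M_2)+UBU^*$, where $U$ consists of the $2k$ coordinate vectors next to the cut.

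Diagonalize $M_1$ and $M_2$ recursively, obtaining $Q_1$ and $Q_2$. Compute $(Q_1\oplus Q_2)^*U$, and apply Theorem 1. The matrix $Q_1\oplus Q_2$ has $O(\log n)$ layers, so this step costs $\tilde O(mk^{\omega-1})$. Each level of the recursion therefore costs $\tilde O(nk^{\omega-1})$.

Use tolerance $\theta'$ for all calls and roundings. The transformed vectors have error $O(\theta'\log n)$. Backward errors add over the levels, giving $O(\theta'\log^2n)$ in total. A small constant times $\theta/n^2$ is a sufficient $\theta'$ for both the error and the union bound. ∎

### C. Proof of Theorem 2

*Proof:* Let $\theta$ be a sufficiently small constant times $\epsilon\delta/n^2$. Round the entries of the matrices $A_t$ consistently, to within $\theta/n$. This preserves the form (2) and moves each eigenvalue by at most $\theta$. All calls and all other roundings are made with error at most $\theta$ in norm.

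**Availability of the data.** For $t\ge1$ we have $k(t^-)\ge2k(t)$, so
$$t+k(t)\le t^-+k(t^-).$$
Every $U_s^{(t^-)}$ needed in lines 2 and 4 therefore satisfies $t^-<s<t^-+k(t^-)$. It was computed at index $t^-$ while the batch containing $s$ was processed. That is either an earlier batch or an earlier iteration for the current batch. So the latency is $b$.

**Accuracy.** With probability at least $1-n_0\theta\ge1-\delta$, all calls in the epoch succeed. Let $Q_t^\circ$ be the unitary matrices that they approximate. Define
$$\mathcal Q_0=Q_0^\circ,\qquad\mathcal Q_t=\mathcal Q_{t^-}Q_t^\circ.$$
The chain $t,t^-,\ldots,0$ has length $O(\log n)$. Each link multiplies by a matrix within $\theta$ of a unitary matrix and then rounds. Hence
$$\|U_s^{(t)}-\mathcal Q_t^*U_s\|=O(\theta\log n).$$

Put $\mathcal E_t=\|A_t-\mathcal Q_t\Lambda_t\mathcal Q_t^*\|$. By (2), the matrix passed to Algorithm 1 at time $t$ is within $\mathcal E_{t^-}+O(k(t)\theta\log n)$ of $\mathcal Q_{t^-}^*A_t\mathcal Q_{t^-}$. Theorem 1 then gives
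$$\mathcal E_t\le\mathcal E_{t^-}+O(k(t)\theta\log n).$$
Along the chain, the values $k(\cdot)$ at the nonzero times sum to $t$. Thus $\mathcal E_t=O(n\theta\log n)\le\epsilon/2$. Weyl's inequality gives the stated accuracy.

**Cost of an epoch.** Line 1 costs $\tilde O(n^\omega)$. The products with $Q_0^*$ cost $\tilde O(n^{\omega(\sigma)})$ per batch, and an epoch meets $O(n/b)$ batches.

Fix a power of two $k<n_0$. At most $n/k$ times $t$ have $k(t)=k$. Their calls to Algorithm 1 cost
$$\tilde O\big((n/k)\,nk^{\omega-1}\big)\le\tilde O(n^\omega).$$
For line 4 there are two cases.

- If $k\le b$, each interval $(t,t+k)$ meets at most two batches, and each product has at most $2k$ columns. By bound 1) of Theorem 1, these products also cost $\tilde O(n^\omega)$ in total.
- If $k>b$, each batch meets at most two of these intervals, and each product has at most $2b$ columns. By bound 2), the total is $\tilde O((n/b)\,n^{\omega(\sigma)})$.

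Summing over the $O(\log n)$ values of $k$ and using (1), an epoch costs $\tilde O(n^{\omega(\sigma)+1-\sigma})$. There are $O(N/n)$ epochs. ∎

### D. Proof of Corollary 2

*Proof:* Compute the eigenvalues within $\epsilon'$, replace negative values by zero, and normalize their sum. The resulting vector $\tilde\lambda$ differs from the true spectrum $\lambda$ by at most $\Delta=O(n\epsilon')$ in each coordinate.

For $\alpha\ge2$, the entropy equals $-\frac\alpha{\alpha-1}\log\|\lambda\|_\alpha$. Every probability vector has $\ell_\alpha$ norm at least $1/n$, so the error is at most $2n^2\Delta$. This includes $\alpha=\infty$.

For $\alpha_0\le\alpha\le2$, put $\psi(y)=(y^\alpha-y)/(1-\alpha)$. On $(0,1]$, the mean value theorem gives
$$|\psi'(y)|=\Big|\alpha\,\frac{y^{\alpha-1}-1}{1-\alpha}-1\Big|\le1+2y^{\alpha_0-1}\log\frac1y=O(y^{\alpha_0/2-1}),$$
uniformly in $\alpha$. The sum $\Psi=\sum_i\psi(\lambda_i)$ therefore changes by $O(n\Delta^{\alpha_0/2})$.

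The entropy equals $\frac1{1-\alpha}\log(1+(1-\alpha)\Psi)$. The argument of the logarithm is at least $1/n$ for both vectors, so the error is $O(n^2\Delta^{\alpha_0/2})$. The case $\alpha=1$ follows by continuity.

It suffices to take $\epsilon'=(\epsilon/n)^{O(1/\alpha_0)}$, which changes $L$ by a constant factor. ∎

### E. Proof of Theorem 3

*Proof:* The reduction from triangles to spectral sums follows the idea of [25]. We must also keep the graph inside a moving window and realize it by a Gaussian kernel.

**The stream.** View $\mathcal M$ as a bipartite graph on $2\ell$ base vertices, and let $n=4\ell$. The odd positions of the stream run cyclically through the base vertices. Each even position holds a query vertex for a pair $(u,v)$, with zero pairs used in the first window and for padding.

Two positions at distance less than $n$ are adjacent in exactly these cases:

- they hold adjacent base vertices;
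- one holds a query $(u,v)$, and the other holds a left vertex in the support of $u$ or a right vertex in the support of $v$.

No other positions are adjacent. Every window contains each base vertex exactly once. Its number of triangles is therefore the sum of $u^\top\mathcal Mv$ over its queries.

When a query enters the window, the sample that leaves is an old query whose value is known. Consecutive triangle counts thus reveal the new value. A batch of $b$ pairs is served by two batches of $b$ samples.

**The kernel.** Let $\mathcal A$ be the adjacency matrix of the whole stream. Put $\zeta=1/n$ and $\rho=n^{-8}$, and define
$$K_{ss}=1,\qquad K_{st}=\rho(1+\zeta\mathcal A_{st})\quad(s\ne t).$$
All degrees are below $2n$, so $\log(1/\rho)I+\log(1+\zeta)\mathcal A$ is diagonally dominant. It is the Gram matrix of some vectors $\mathbf x_s$, and these satisfy
$$\exp(-\|\mathbf x_s-\mathbf x_t\|^2/2)=K_{st}.$$
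So $K$ is a Gaussian kernel matrix. The values for one sample are generated in $\tilde O(n)$ operations.

**Recovering the triangle count.** Write the matrix of a window as $I+\rho F$. Let $m_1$, $m_2$, and $m_3$ be its numbers of edges, two-edge paths, and triangles. Then $\operatorname{tr}F=0$, the trace $\operatorname{tr}F^2$ is determined by $m_1$, and
$$\operatorname{tr}F^3=6\Big[\binom n3+\zeta(n-2)m_1+\zeta^2m_2+\zeta^3m_3\Big].$$
The numbers $m_1$ and $m_2$ depend only on the degrees, and are maintained in $\tilde O(n)$ operations per sample.

Let $f(y)=y^\alpha$ for $\alpha\ne1$, and $f(y)=y\log y$ for $\alpha=1$. Since $\alpha\ne2$, we have $f'''(1)\ne0$. Taylor's theorem and $\operatorname{tr}F^4\le\|F\|_{\mathrm{Fro}}^4=O(n^4)$ give
$$\operatorname{tr}f(I+\rho F)=(\text{known terms})+f'''(1)\,n^{-27}m_3+O(n^{-28}).$$
The entropy is at most $\log n$, and $\operatorname{tr}(I+\rho F)^\alpha=\Theta(n)$. An entropy estimate with additive or relative error $n^{-30}$ therefore determines the left side within $O(n^{-29}\log n)$. For large $n$, rounding recovers $m_3$.

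**Consequences.** Answering $q$ pairs uses $O(q)$ samples, and a union bound over the windows proves part 1).

For part 2), put one true pair in each batch and take $q=b\ell$. If $T(n)=O(n^{2-\sigma-c})$, then $\ell$ online pairs are answered in time $O(n^{3-c})+\tilde O(n^{2+\sigma})$. For $\sigma<1$ this contradicts the OMv conjecture.

For part 3), let $\mathcal M$ be the adjacency matrix of a graph, and query $u=v=$ each of its $\ell$ rows. Some answer is nonzero exactly when the graph contains a triangle. ∎

## References

[1] Y. Dong, T. Gong, H. Chen, and C. Li, "Efficient approximations for matrix-based Rényi's entropy on sequential data," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2023.3314089.

[2] L. G. Sanchez Giraldo, M. Rao, and J. C. Principe, "Measures of entropy from data using infinitely divisible kernels," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

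[3] Y. Dong, T. Gong, S. Yu, and C. Li, "Optimal randomized approximations for matrix-based Rényi's entropy," *IEEE Trans. Inf. Theory*, vol. 69, no. 7, 2023.

[4] P. Dharangutte and C. Musco, "Dynamic trace estimation," in *Proc. NeurIPS*, 2021.

[5] D. P. Woodruff, F. Zhang, and Q. Zhang, "Optimal query complexities for dynamic trace estimation," in *Proc. NeurIPS*, 2022.

[6] P. Gokhale, M. Khodak, and S. Silwal, "Dynamic estimation of slowly varying sequences," 2026, *arXiv:2606.23655*.

[7] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numer. Math.*, vol. 31, 1978.

[8] M. Gu and S. C. Eisenstat, "A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem," *SIAM J. Matrix Anal. Appl.*, vol. 16, 1995.

[9] J. A. Bilmes, G. Bhatt, and A. M. Das, "How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions," 2026, *arXiv:2605.29448*.

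[10] P. Arbenz and G. H. Golub, "On the spectral decomposition of Hermitian matrices modified by low rank perturbations with applications," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[11] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, "Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[12] G. S. Frandsen and P. Sankowski, "Dynamic normal forms and dynamic characteristic polynomial," *Theor. Comput. Sci.*, vol. 412, 2011.

[13] J. van den Brand, A. Karczmarz, and A. Patel, "Dynamic distances without matrix inverse," 2026, *arXiv:2610.28573*.

[14] E. Polizzi, "Density-matrix-based algorithm for solving eigenvalue problems," *Phys. Rev. B*, vol. 79, 2009.

[15] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer, "Low-rank updates of matrix functions II: Rational Krylov methods," *SIAM J. Numer. Anal.*, vol. 59, 2021.

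[16] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[17] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[18] P. Sankowski and M. Mucha, "Fast dynamic transitive closure with lookahead," *Algorithmica*, vol. 56, 2010.

[19] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "New bounds for matrix multiplication: From alpha to omega," in *Proc. SODA*, 2024.

[20] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026, github.com/openai/math.

[21] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," *Found. Comput. Math.*, vol. 23, 2023.

[22] R. Shah, "Fast Hermitian diagonalization with nearly optimal precision," 2024, *arXiv:2408.09880*.

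[23] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," in *Proc. STOC*, 2015.

[24] J. J. M. Cuppen, "A divide and conquer method for the symmetric tridiagonal eigenproblem," *Numer. Math.*, vol. 36, 1981.

[25] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff, "Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness," in *Proc. ITCS*, 2018.
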